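# A SHORT CONVERGENCE PROOF FOR TWO TSENG-TYPE ALGORITHMS FOR VARIATIONAL INEQUALITIES OVER THE SOLUTION SETS OF SPLIT VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of both strong convergence theorems of Taiwo, Reich and Agarwal for inertial Tseng-type algorithms in real Hilbert spaces. As in their work, the variational inequality is strongly monotone and Lipschitz continuous, and the split problem has a solution. Each inclusion is the sum of a maximal monotone operator and a monotone Lipschitz continuous one. The descent parameters vanish, are not summable, and asymptotically dominate the inertial terms. The proof rests on one inequality for the distance to the solution. It needs no preliminary boundedness result, no auxiliary lemma on real sequences, and no theorem on the maximality of a sum.

**Keywords.** Hybrid steepest descent method; Inertial extrapolation; Split variational inclusion; Strong convergence; Tseng algorithm.

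**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15.

## 1. Introduction

Let $\mathscr H,\mathscr H_1,\dots,\mathscr H_K$ be real Hilbert spaces, linked by bounded linear operators $T_k:\mathscr H\to\mathscr H_k$. Each $\mathscr H_k$ carries a maximal monotone operator $A_k$ and a monotone Lipschitz continuous operator $B_k$. Given a strongly monotone and Lipschitz continuous $\mathscr F:\mathscr H\to\mathscr H$, we seek a point

$$x^\dagger\in\mathscr S:=\bigcap_{k=1}^K T_k^{-1}(A_k+B_k)^{-1}(0)\tag{1.1}$$

satisfying

$$\langle\mathscr Fx^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in\mathscr S.\tag{1.2}$$

Reich, Tuyen and Ha [1] treated this problem for co-coercive $B_k$. Taiwo, Reich and Agarwal [2] removed co-coercivity by combining Tseng's splitting [3] with inertia and the hybrid steepest descent method [4]. They gave two algorithms and proved that both converge strongly when $\mathscr S\ne\emptyset$ and the parameters are suitably chosen [2, Theorems 3.1 and 3.2].

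For each algorithm, their proof has three stages. It bounds the iterates, derives a recursion for the squared distance to $x^\dagger$, and verifies the subsequence condition in a lemma of Saejung and Yotkaew [5]. That lemma, which builds on an idea of Maingé [6], carries part of the convergence argument.

General theorems for related schemes without inertia are available; see Aoyama and Kohsaka [7] and Khatibzadeh and Mohebbi [8]. The proof of [8, Theorem 2.3], the shortest of this kind known to us, has the same three stages. Barros et al. [9] recently used a different scalar lemma for Halpern's iteration in $\mathbb R^n$. Another approach goes back to Fukushima [10] and Yamada and Ogura [11]. It first proves that the distance to the feasible set tends to zero, which in infinite dimensions calls for an additional regularity hypothesis; see [12, Theorem 2.17].

In this paper, we prove both theorems of [2] at once, under their original hypotheses, without passing through these stages. We show that, outside any prescribed ball around $x^\dagger$, a slightly shifted distance to $x^\dagger$ eventually falls at every step by a fixed multiple of the descent parameter. The simplification comes from using the distance rather than its square. Inertia then contributes only an additive error, and a single inequality, (3.8) below, supplies all the information needed about steps at which the decrease might fail, including boundedness along them.

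Several ingredients are borrowed. Examining only the steps at which the distance fails to decrease is Maingé's idea [6]. Forcing iterates into a small ball by non-summable steps is a classical device; compare [10, 11]. Gibali, Reich and Zalas [12, Section 3.1] observed, without inertia, that the two orders of the descent and feasibility steps give the same recursion. Estimate (3.5) is Tseng's [3], in a condensed version of the form used in [2]. Our contribution is the argument for Theorem 3.1.

Section 2 contains two standard lemmata, with proofs. The algorithms and their convergence are treated in Section 3. Section 4 records an application to convex bilevel optimization, and Section 5 concludes the paper.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, $I$ for the identity, and $[K]$ for $\{1,\dots,K\}$.

**Definition 2.1.** An operator $M:\mathscr H\rightrightarrows\mathscr H$ with graph $\mathscr G(M)$ is *monotone* if $\langle b-b',y-y'\rangle\ge0$ for all $(y,b),(y',b')\in\mathscr G(M)$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping $\mathscr F$ is *$\gamma$-strongly monotone*, where $\gamma>0$, if $\langle\mathscr Fx-\mathscr Fy,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$.

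Besides Banach's fixed point theorem, we use the following textbook facts [13].

- Bounded sequences in $\mathscr H$ have weakly convergent subsequences, and weakly convergent sequences are bounded.
- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. Moreover, $p=P_Cx$ if and only if $p\in C$ and $\langle p-x,y-p\rangle\ge0$ for all $y\in C$.
- If $A$ is maximal monotone and $\lambda>0$, then $J^A_\lambda:=(I+\lambda A)^{-1}$ is single-valued and everywhere defined (Minty [14]).

The first lemma is a Minty-type description of the zeros of a sum.

**Lemma 2.1.** *Let $A$ be maximal monotone on $\mathscr H$, let $B:\mathscr H\to\mathscr H$ be monotone and $\ell$-Lipschitz continuous, and put $M:=A+B$. Then $0\in Mz$ if and only if*

$$\langle b,y-z\rangle\ge0\quad\forall(y,b)\in\mathscr G(M).$$

*In particular, $M^{-1}(0)$ is closed and convex.*

*Proof.* Necessity follows from the monotonicity of $M$. For sufficiency, take $\lambda>0$ with $\lambda\ell<1$, and set $y:=J^A_\lambda(z-\lambda Bz)$ and $b:=\lambda^{-1}(z-y)+By-Bz$. Then $b\in My$, so

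$$0\le\langle b,y-z\rangle\le(\ell-\lambda^{-1})\|y-z\|^2.$$

Hence $y=z$ and $b=0$. The last assertion holds because each of the inequalities defines a closed convex set of points $z$. □

**Lemma 2.2** (cf. [4]). *Let $\mathscr F:\mathscr H\to\mathscr H$ be $\gamma$-strongly monotone and $L$-Lipschitz continuous, and let $0<\tau<2\gamma/L^2$. There is $\nu\in(0,1)$ such that $I-\beta\tau\mathscr F$ is $(1-\nu\beta)$-Lipschitz continuous for every $\beta\in[0,1]$. Moreover, each nonempty closed convex set $C$ contains exactly one point $p$ with $\langle\mathscr Fp,y-p\rangle\ge0$ for all $y\in C$.*

*Proof.* Expanding the square gives

$$\|(I-\tau\mathscr F)x-(I-\tau\mathscr F)y\|^2\le(1-2\tau\gamma+\tau^2L^2)\|x-y\|^2.$$

The factor is less than $1$, which settles the case $\beta=1$. The general case follows from $I-\beta\tau\mathscr F=(1-\beta)I+\beta(I-\tau\mathscr F)$. The points $p$ in question are the fixed points of the strict contraction $P_C(I-\tau\mathscr F)$, so there is exactly one. □

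## 3. Main Results

We work under the hypotheses of [2].

**Assumption 3.1.**

(a) $\alpha_m\in(0,1)$, $\alpha_m\to0$ and $\sum_m\alpha_m=\infty$;

(b) $\sigma_m\ge0$ and $\sigma_m/\alpha_m\to0$;

(c) for $k\in[K]$, $A_k:\mathscr H_k\rightrightarrows\mathscr H_k$ is maximal monotone, $B_k:\mathscr H_k\to\mathscr H_k$ is monotone and $L_k$-Lipschitz continuous with $L_k>0$, and $T_k:\mathscr H\to\mathscr H_k$ is bounded and linear;

(d) $\mathscr F$ is $\gamma$-strongly monotone and $L$-Lipschitz continuous, and $0<\tau<2\gamma/L^2$;

(e) the set $\mathscr S$ in (1.1) is nonempty.

**Algorithm 3.1.**

**Initialization:** Fix $x_0,x_1\in\mathscr H$, $\mu\in(0,1)$, $\theta\ge0$, $\lambda_1>0$ and $\varepsilon_0>0$. For $m=1,2,\dots$, perform the following steps.

**Step 1:** Put $\theta_m:=\min\{\theta,\sigma_m/\|x_m-x_{m-1}\|\}$ if $x_m\ne x_{m-1}$, and $\theta_m:=\theta$ otherwise. Set

$$e_m:=\theta_m(x_m-x_{m-1}),\qquad w_m:=x_m+e_m.$$

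**Step 2:** For $k\in[K]$, set

$$y_m^k:=J^{A_k}_{\lambda_m}(T_kw_m-\lambda_mB_kT_kw_m).$$

**Step 3:** Let $k=k_m$ maximize $\|T_kw_m-y_m^k\|$. For this $k$, set

$$t_m:=y_m^k-\lambda_m(B_ky_m^k-B_kT_kw_m),\qquad d_m:=T_kw_m-t_m,\qquad v_m:=w_m-\eta_mT_k^*d_m,$$

where $\eta_m$ is any number such that

$$\eta_m\ge\varepsilon_0\quad\text{and}\quad\eta_m\|T_k^*d_m\|^2\le\|d_m\|^2.\tag{3.1}$$

With the same $k$, put $\lambda_{m+1}:=\lambda_m$ if $B_ky_m^k=B_kT_kw_m$, and otherwise

$$\lambda_{m+1}:=\min\left\{\lambda_m,\ \frac{\mu\|y_m^k-T_kw_m\|}{\|B_ky_m^k-B_kT_kw_m\|}\right\}.\tag{3.2}$$

**Step 4:** Set $x_{m+1}:=(I-\alpha_m\tau\mathscr F)v_m$.

**Algorithm 3.2.** Proceed as in Algorithm 3.1, but take $w_m:=(I-\alpha_m\tau\mathscr F)x_m+e_m$ in Step 1 and $x_{m+1}:=v_m$ in Step 4.

**Remark 3.1.** In [2], two constants $\varepsilon,\eta>0$ are fixed. There $\eta_m$ is taken from $[\varepsilon,\|d_m\|^2/\|T_{k_m}^*d_m\|^2-\varepsilon]$ if $d_m\ne0$, and equals $\eta$ otherwise. Such a choice satisfies (3.1) with $\varepsilon_0=\min\{\varepsilon,\eta\}$. Thus the algorithms above include Algorithms 3.1 and 3.2 of [2]. Condition (3.1) can always be met if $\varepsilon_0\max_k\|T_k\|^2\le1$.

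We first describe the passage from $w_m$ to $v_m$, which is the same in both algorithms.

**Proposition 3.1.** *Let Assumption 3.1 hold and let $p\in\mathscr S$. For either algorithm:*

(i) *$\|v_m-p\|\le\|w_m-p\|$ for all large $m$;*

(ii) *if $w_m\rightharpoonup\tilde x$ and $\|w_m-p\|-\|v_m-p\|\to0$ along an infinite set of indices, then $\tilde x\in\mathscr S$.*

*Proof.* Put $M_k:=A_k+B_k$, $r_m^k:=T_kw_m-y_m^k$ and $s_m^k:=\lambda_m(B_kT_kw_m-B_ky_m^k)$. Step 2 gives

$$b_m^k:=\lambda_m^{-1}(r_m^k-s_m^k)\in M_ky_m^k\quad\forall k\in[K].\tag{3.3}$$

For $k=k_m$, abbreviate $T:=T_k$, $r:=r_m^k$ and $s:=s_m^k$, so that $d_m=r-s$.

The sequence $\{\lambda_m\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/\max_kL_k\}>0$, so $\lambda_m/\lambda_{m+1}\to1$. Since $\mu^2<\mu$, the update of $\lambda_m$ yields

$$\|s\|^2\le\mu^2(\lambda_m/\lambda_{m+1})^2\|r\|^2\le\mu\|r\|^2\quad\text{for large }m.\tag{3.4}$$

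By (3.3), monotonicity and $0\in M_{k_m}Tp$, we have $\langle d_m,y_m^{k_m}-Tp\rangle\ge0$, that is, $\langle d_m,Tw_m-Tp\rangle\ge\langle d_m,r\rangle$. Together with (3.1) and (3.4), this gives, for large $m$,

$$\begin{aligned}
\|w_m-p\|^2-\|v_m-p\|^2&=2\eta_m\langle d_m,Tw_m-Tp\rangle-\eta_m^2\|T^*d_m\|^2\\
&\ge\eta_m\langle d_m,2r-d_m\rangle\\
&=\eta_m(\|r\|^2-\|s\|^2)\ \ge\ \varepsilon_0(1-\mu)\max_k\|r_m^k\|^2.
\end{aligned}\tag{3.5}$$

This proves (i).

Along the indices in (ii), $\{w_m\}$ is bounded, so the left-hand side of (3.5) tends to zero. Hence, for every $k$, we have $r_m^k\to0$, $y_m^k\rightharpoonup T_k\tilde x$ and $\|b_m^k\|\le(\lambda_m^{-1}+L_k)\|r_m^k\|\to0$. For $(y,b)\in\mathscr G(M_k)$, it follows from (3.3) that

$$0\le\langle b-b_m^k,y-y_m^k\rangle\to\langle b,y-T_k\tilde x\rangle.$$

Lemma 2.1 now shows that $\tilde x\in\mathscr S$. □

**Theorem 3.1.** *Let Assumption 3.1 hold. Then problem (1.1)–(1.2) has exactly one solution $x^\dagger$, and every sequence $\{x_m\}$ generated by Algorithm 3.1 or Algorithm 3.2 converges strongly to $x^\dagger$.*

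*Proof.* The set $\mathscr S$ is closed and convex by Lemma 2.1. Lemma 2.2 therefore provides the unique solution $x^\dagger$ and a constant $\nu$.

Put $\beta_m:=\alpha_{m-1}$ for Algorithm 3.1 and $\beta_m:=\alpha_m$ for Algorithm 3.2. In both cases, for $m\ge2$,

$$w_m=(I-\beta_m\tau\mathscr F)v_{m-1}+e_m,\qquad\|e_m\|\le\sigma_m.$$

Write $a_m:=\|v_m-x^\dagger\|$, $\rho_m:=\|w_m-x^\dagger\|$ and $q:=\tau\mathscr Fx^\dagger$. Fix $\delta>0$ and put $c:=\nu\delta/4$. We claim that

$$a_m\le\max\{\delta,\ a_{m-1}+\sigma_m-3c\beta_m\}\quad\text{for all large }m.\tag{3.6}$$

Suppose that this inequality fails on an infinite set $N$ of indices. By Proposition 3.1(i), we may assume that $\rho_m\ge a_m>\delta$ for $m\in N$. For these $m$, take the inner product of

$$w_m-x^\dagger=\big[(I-\beta_m\tau\mathscr F)v_{m-1}-(I-\beta_m\tau\mathscr F)x^\dagger\big]+e_m-\beta_mq$$

with the unit vector $u_m:=(w_m-x^\dagger)/\rho_m$. Lemma 2.2 gives

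$$\delta<\rho_m\le(1-\nu\beta_m)a_{m-1}+\sigma_m-\beta_m\langle q,u_m\rangle.\tag{3.7}$$

Subtracting $a_m>a_{m-1}+\sigma_m-3c\beta_m$, we obtain

$$0\le\rho_m-a_m<\beta_m\big(3c-\nu a_{m-1}-\langle q,u_m\rangle\big)\quad\forall m\in N.\tag{3.8}$$

All limits in this paragraph are taken along $N$. By (3.8), we have $\nu a_{m-1}<3c+\|q\|$ and $\rho_m-a_m\to0$. By (3.7), $\rho_m$ is then bounded and $\liminf a_{m-1}\ge\delta$. After shrinking $N$, we may assume that $w_m\rightharpoonup\tilde x$, and $\tilde x\in\mathscr S$ by Proposition 3.1(ii). Consequently, (1.2) yields

$$\langle q,w_m-x^\dagger\rangle\to\langle q,\tilde x-x^\dagger\rangle\ge0.$$

Since $\rho_m>\delta$, it follows that $\liminf\langle q,u_m\rangle\ge0$. The positive expression in parentheses in (3.8) thus has upper limit at most $3c-\nu\delta=-c$. This contradiction proves (3.6).

For large $m$, we have $\sigma_m\le c\alpha_m\le c(\beta_m+\beta_{m+1})$. Hence (3.6) shows that $\Psi_m:=a_m-c\beta_{m+1}$ satisfies

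$$\Psi_m\le\max\{\delta,\ \Psi_{m-1}-c\beta_m\}\quad\text{for all large }m.$$

Since $\Psi_m\ge-c$ and $\sum_m\beta_m=\infty$, we must have $\Psi_m\le\delta$ for some $m$ in this range. The same inequality then keeps all later terms at most $\delta$. Therefore $\limsup a_m\le\delta$. As $\delta$ was arbitrary, $v_m\to x^\dagger$. Finally, $x_{m+1}$ equals either $v_m$ or $v_m-\alpha_m\tau\mathscr Fv_m$, so $x_m\to x^\dagger$. □

**Remark 3.2.** The proof uses no property of $e_m$ except $\|e_m\|\le\sigma_m$. Theorem 3.1 therefore remains true if the inertial term is replaced by any perturbation with this bound.

The case of a single inclusion recovers [2, Corollary 3.1].

**Corollary 3.1.** *Let Assumption 3.1 hold with $K=1$, $\mathscr H_1=\mathscr H$ and $T_1=I$. In either algorithm, take $v_m=(1-\eta_m)w_m+\eta_mt_m$, where $0<\varepsilon_0\le\eta_m\le1$. Then $\{x_m\}$ converges strongly to the unique solution of (1.2) in $\mathscr S=(A_1+B_1)^{-1}(0)$.*

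*Proof.* This is Step 3 with $T_1=I$, and (3.1) holds. □

## 4. An Application to Bilevel Optimization

For $k\in[K]$, let $T_k:\mathscr H\to\mathscr H_k$ be bounded and linear. Let $f_k:\mathscr H_k\to\mathbb R$ be convex and differentiable with Lipschitz continuous gradient, and let $g_k:\mathscr H_k\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $h:\mathscr H\to\mathbb R$ be $\gamma$-strongly convex and differentiable with $L$-Lipschitz continuous gradient. As in [2, Section 4.1], we wish to minimize $h$ over

$$X^*:=\bigcap_{k=1}^KT_k^{-1}\big(\arg\min(f_k+g_k)\big).$$

**Theorem 4.1.** *Suppose that $X^*\ne\emptyset$, that $0<\tau<2\gamma/L^2$, and that Assumption 3.1(a)–(b) holds. With $A_k=\partial g_k$, $B_k=\nabla f_k$ and $\mathscr F=\nabla h$, the iterates of Algorithms 3.1 and 3.2 converge strongly to the unique minimizer of $h$ over $X^*$.*

*Proof.* By standard convex analysis [13], $\partial g_k$ is maximal monotone, $\nabla f_k$ is monotone, and $\nabla h$ is $\gamma$-strongly monotone. Also, $\arg\min(f_k+g_k)=(\partial g_k+\nabla f_k)^{-1}(0)$, so $\mathscr S=X^*$. Condition (1.2) characterizes the minimizers of $h$ over this convex set, and Theorem 3.1 applies. □

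## 5. Conclusions

Under Assumption 3.1, the two algorithms of [2] are instances of one perturbed recursion, and their strong convergence follows from the one-step estimate (3.6). Boundedness is needed only along the steps at which that estimate might fail, and there it comes from (3.7) and (3.8). The separate boundedness propositions, the lemma of Saejung and Yotkaew, the maximality theorem for $A_k+B_k$, and the second convergence proof can thus all be omitted.
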